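# The cost of label switching for black-box samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A posterior that is invariant under permutations of $K$ components is a superposition of $K!$ copies of one *seed* distribution. Online relabeling algorithms such as AMOR aim to recover, on such a target, the efficiency that an adaptive sampler would have on the seed. We prove that no black-box method can guarantee this when $K$ is large. A log-concave seed whose logarithm is $\Lambda$-Lipschitz can be sampled at a cost polynomial in the dimension and in $\log\Lambda$. Its symmetrization can require $\Lambda^{1/20}$ evaluations, for $\Lambda$ as large as $\exp(K^c)$, merely to estimate the probability of a label-invariant half-space. The bound allows unlimited computation, a warm start, and evaluations with relative error $\Lambda^{-1/20}$. For sampling in total variation, it persists when the mean and covariance of the seed are given. A nonadaptive random walk has a cost polynomial in $\Lambda$, so the dependence on $\Lambda$ is sharp up to the exponent. The proof relates label switching to the compression of tubes in Besicovitch constructions.

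*Keywords:* adaptive Markov chain Monte Carlo; label switching; log-concave sampling; query complexity

## 1. Introduction

Many Bayesian models describe the data through $K$ exchangeable components, as in finite mixtures or additive decompositions of a signal. The posterior is then unchanged when the components are permuted, and a Markov chain Monte Carlo (MCMC) algorithm may drift among $K!$ equivalent copies of the distribution of interest. This is the *label switching* problem. The usual remedies attach a permutation to each draw, after the run [20] or during it [6]. It is also commonly argued that the symmetry does no harm when only label-invariant quantities are wanted [12], since exploring one copy should be enough.

Bardenet, Cappé, Fort and Kégl [4] pointed out that harm does appear once the sampler has to be tuned. In their setting, the target is a black box of which only the symmetry is known. Adaptive Metropolis [13] then learns the covariance of the union of the copies, which may have little to do with the shape of any one of them. Their algorithm, AMOR, uses one running covariance estimate both to propose and to relabel, and they prove a strong law of large numbers for a stabilized version. On the symmetrization of an elongated Gaussian, which they call the seed, they observe that AMOR mixes as well as a random walk tuned to the seed itself. Each iteration goes through all permutations, and they raise the problem of extending the method to many components. The recent sampler of [15] also sums over the whole group.

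Behind this problem lies a question that involves no particular algorithm: *is the symmetrization of an easy distribution easy?* Log-concave seeds are the natural test, because the benefit of adaptation is a theorem for them. If $\Lambda$ measures the ratio between the largest and smallest scales, an isotropic random walk pays a power of $\Lambda$. Algorithms that learn the covariance pay only a power of $\log\Lambda$ [17], and such methods tolerate small errors in the evaluations [1, 5]. Relabeling is meant to preserve this gain in the presence of symmetry.

We show that the gain cannot be preserved. For the symmetrization of a log-concave seed, every algorithm needs a power of $\Lambda$ evaluations in the worst case. This gives a lower bound $\exp(K^c)$ on problems that take polynomial time without the symmetry. Only evaluations are counted, so the bound holds even if sweeps over all $K!$ permutations are free. The evaluations have a small error, which is $\exp(-K^c)$ in this regime. The case of error exactly zero and an exactly log-concave seed remains open.

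Earlier results are of a different kind. Mixing modulo a symmetry has been established for specific models in [3, 18]. Mixtures of translates of a well-conditioned log-concave density can be sampled at a cost polynomial in the number of translates [10]. The exponential lower bounds of [10, 14] hide a mode that is not equivalent to the visible ones, whereas all our modes are copies of one another. For log-concave targets, a construction inspired by Kakeya sets gives a lower bound logarithmic in the condition number [7]. We know of no previous superpolynomial lower bound in which the symmetry is the source of the difficulty.

Section 2 sets out the model and explains the mechanism on an example. Section 3 states the results, which are proved in the Appendix.

## 2. Symmetrized log-concave targets

### 2.1. The model

Let $\mathbb X=[-1,1]^d$ and let $\mathcal P$ be a group of $d\times d$ permutation matrices. A convex function $V:\mathbb X\to\mathbb R$ defines a seed $\nu\propto e^{-V}$ and a target $\pi\propto F$, where

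$$F(x)=\frac1{|\mathcal P|}\sum_{P\in\mathcal P}e^{-V(Px)}.\tag{2.1}$$

Note that $\pi(f)=\nu(f)$ for every $\mathcal P$-invariant function $f$.

A *$(\Lambda,\varepsilon)$-instance* consists of:

- a convex, $\Lambda$-Lipschitz function $V$;
- a *black box*, which is an invariant Borel function $\ell$ with $|\ell-\log F|\le\varepsilon$ on $\mathbb X$;
- a *warm start*, which is an invariant probability density $\rho\le3\pi$.

A *query* is an evaluation of $\ell$ at a chosen point, or an independent draw from $\rho$. An *algorithm* knows $\mathcal P$, $\Lambda$ and $\varepsilon$, and learns about the instance only through queries. It may be randomized and adaptive, and it may perform arbitrary computations between queries.

The error $\varepsilon$ can be read as the finite precision of a numerical code. Alternatively, the black box evaluates the target $\tilde\pi\propto e^{\ell}$ exactly. This target is the symmetrization of $e^{-V}e^\ell/F$, which is within a factor $e^{\pm\varepsilon}$ of a log-concave function.

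### 2.2. An illustrative example

Fix an integer $L$ and put $m=4L^2$. Divide $\{1,\dots,m\}$ into $L$ groups of size $4L$, numbered $j=0,\dots,L-1$. For $i$ in group $j$, let $\tau_i(t)=2-2^{j+1}t$. On $\mathbb R\times\mathbb R^m$, define the convex function

$$N(t,y)=\max\Big\{|t|,\ \max_{1\le i\le m}|y_i-\tau_i(t)|\Big\}.\tag{2.2}$$

For $1\le h\le4/3$, the set $\{N\le h\}$ is a straight tube. Its slice at $t\in[-h,h]$ is a cube $Q_h(t)$ of volume $(2h)^m$. Let the sign vectors $s\in\{-1,1\}^m$ act on $y$ coordinatewise. A change of sign is a label switch when $y_i$ is a difference between components.

For $t\le0$, every $\tau_i(t)$ is at least 2, so the $2^m$ cubes $sQ_h(t)$ are disjoint. For $2^{1-L}\le t\le h$, some $j$ satisfies $2^jt\in[2/3,4/3]$. For the $4L$ coordinates of that group, $|\tau_i(t)|\le2/3$. The side of the cube and its mirror image then cover a length of at most $2h+4/3\le\frac56\cdot4h$. Since $(5/6)^4<1/2$,

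$$\operatorname{Leb}\Big(\bigcup_s sQ_h(t)\Big)\le2^{-L}\,2^m(2h)^m,\qquad 2^{1-L}\le t\le h.\tag{2.3}$$

The two halves of the tube have equal volume, but the mirror images of one half are disjoint while those of the other pile up. This resembles the family of rectangles used by Fefferman [9]. The dyadic scales that make the transition sharp recall Newman's approximation of $|x|$ [19].

Informally, we use this as follows. Superpose many copies of the tube, so that each point is covered about $n$ times. Then keep a random fraction $p=2^{L/2}/n$ of each copy, with mirror images kept or deleted together. At a given point, the halves $t\le0$ provide of order $n$ nearly independent trials, and their contribution is very close to its mean. The halves $t>0$ provide only of order $2^{-L}n$ trials, and most likely contribute nothing. Half of the mass has become invisible.

Two obstacles remain. The thinned seed must still be log-concave. The picture must also hold at every point an algorithm might query, including degenerate points where few distinct copies meet. The Appendix deals with both.

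## 3. Complexity results

The lower bounds are proved in the following regime.

**Assumption 1.** A point of $\mathbb X$ consists of $K$ components with $K+2$ coordinates each, and $\mathcal P$ is the group of the $K!$ permutations of the components. The number $K$ exceeds an absolute constant, and $L$ is an integer with $100\log K\le L\le K^{1/150}$. Finally, $\Lambda=5^L$ and $\varepsilon=2^{-L/8}$.

Note that $2^{L/8}\ge\Lambda^{1/20}$. Let $H$ be the event that the second coordinates of the $K$ components have a positive sum. It is a label-invariant half-space.

**Theorem 3.1.** *Under Assumption 1, consider any algorithm that makes at most $2^{L/8}$ queries and returns a number $\hat p$. There is a $(\Lambda,\varepsilon)$-instance on which*

$$\mathbb P\big(|\hat p-\pi(H)|>1/5\big)\ge0.49.$$

With $L=\lfloor K^{1/150}\rfloor$, the theorem excludes any cost polynomial in $d$ and $\log\Lambda$. It applies to AMOR run on $\tilde\pi$, with any tuning and one query per iteration. It applies equally to post-processing, tempering and population methods based on evaluations of the target. There is no conflict with [4], whose guarantees are asymptotic.

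One might suspect that the difficulty lies in learning the mean and covariance of the seed. The next result shows that sampling remains hard after this adaptation has succeeded.

**Theorem 3.2.** *Under Assumption 1, there are a vector $\mu$ and a matrix $\Sigma$, depending only on $K$ and $L$, with the following property. For any algorithm that makes at most $2^{L/8}$ queries and returns a point $X$, there is a $(\Lambda,\varepsilon)$-instance such that:*

1. *the mean and covariance of the seed are within $\exp(-L^{10})$ of $\mu$ and $\Sigma$, entry by entry;*
2. *$\sup_E|\mathbb P(X\in E)-\pi(E)|\ge0.49$.*

The components need not have a large dimension. They can be scalars, as in the example of [4].

**Corollary 3.3.** *Let $d=K^3(K+2)$ with $K$ large, and let $\mathcal P$ be the group of all $d!$ permutations of the coordinates. There are a parallelepiped $\mathbb X'\subset\mathbb R^d$ and an invariant set $H'$, both known to the algorithm, for which the conclusion of Theorem 3.1 holds with $\exp(d^{1/700})$ queries and error $\exp(-d^{1/700})$. Here the seeds are proportional to $e^{-V}\mathbf 1_{\mathbb X'}$, with $V$ convex and $\sup V-\inf V\le e^d$.*

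In the other direction, standard conductance arguments give a bound that ignores the size of the group.

**Proposition 3.4.** *Let $\mathcal P$ be arbitrary, $\Lambda\ge1$, and $\varepsilon,\eta\in(0,1)$. On any $(\Lambda,\varepsilon)$-instance, a nonadaptive random walk Metropolis algorithm comes within $2\varepsilon+\eta$ of $\pi$ in total variation after $Cd^2\Lambda^2(\Lambda\sqrt d+\log(1/\eta))$ evaluations, where $C$ is an absolute constant.*

Under Assumption 1, when $L/\log K\to\infty$, the worst-case cost of sampling to a fixed small accuracy thus lies between $\Lambda^{1/20}$ and $\Lambda^{3+o(1)}$. Adaptation and relabeling can at best improve the exponent. We have not tried to optimize any of the constants.

The errors of the black box need not be adversarial. Both theorems hold, with $2^{L/20}$ queries, if each evaluation returns $\log F(x)$ plus independent Gaussian noise of variance $2^{-L/8}$. See the remark in Section A.5.

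## 4. Conclusion

Label switching can turn a polynomial-time sampling problem into one that needs a stretched exponential number of evaluations. The obstacle is a lack of information: the copies of the seed mask one another so well that half of the mass cannot be located. The sweep over permutations in AMOR can perhaps be made cheaper, but no modification will be efficient on all black-box targets with a log-concave seed.

Three questions remain. First, does the lower bound survive when the seed is exactly log-concave and the evaluations have infinite precision? Second, can the bound $\exp(K^c)$ be raised to $\exp(cK)$? Third, our seeds are artificial and have a very large number of overlapping copies. It would be useful to know which bounds on this overlap make polynomial-time relabeling possible.

## Appendix: Proofs

Assumption 1 is in force in Sections A.1–A.5. The letters $C,c$ denote positive absolute constants, and $o(1)$ refers to $K\to\infty$, uniformly in $L$. Norms are Euclidean or operator norms.

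### A.1. Preliminary results

With $m=4L^2$, set

$$B=L^3,\quad M=L^6,\quad A=L^{15},\quad q=2L^{16},\quad k=2(m+1)M,\quad h=1+L^{-3}.$$

Let $\gamma$ be the standard Gaussian distribution conditioned on $\mathbb X$, and let $\sigma^2$ be the variance of one of its coordinates. Let $\varphi$ be the density of $\mathcal N(0,2\sigma^2)$, and put $\beta=(2\varphi(0)4^{-L})^m$. Then

$$e^{L^8}\le K^k\le e^{L^9},\qquad e^{-CL^3}\le\beta\le1,\qquad k^2=o(K).\tag{A.1}$$

We use Gebelein's inequality [11]: if $Z,Z'$ are jointly Gaussian with correlation $\varrho$, then

$$|\operatorname{Cov}(f(Z),g(Z'))|\le|\varrho|\,\big(\operatorname{Var}f(Z)\operatorname{Var}g(Z')\big)^{1/2}.$$

Let $\alpha_n=\sqrt{2/B}\,e^{-n/B}$ for $1\le n\le M$. These weights satisfy $\sum\alpha_n^2=1+O(1/B)$, $\sum\alpha_n^4=O(1/B)$ and $\sum\alpha_n\le\sqrt{2B}$. To an array $(\zeta_{i,n})$, with $0\le i\le m$ and $1\le n\le M$, associate

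$$t=\sum_n\alpha_n\zeta_{0,n},\qquad y_i=4^L\sum_n\alpha_n\zeta_{i,n}\quad(1\le i\le m),\qquad N=N(t,y).\tag{A.2}$$

Call a distribution *admissible* if it is symmetric, is supported in $[-2,2]$, and has variance within $1/B$ of $2\sigma^2$. It may be discrete. Because the weights range over many scales, the sums (A.2) are nevertheless well spread at exponentially small scales.

**Lemma A.1.** *Let the $\zeta_{i,n}$ be i.i.d. with an admissible distribution. The following hold uniformly over that distribution.*

1. *For intervals $I\subset[-1,1]$, $\ \mathbb P(N\le1,\,t\in I)=\beta\,(\int_I\varphi+o(1))$. Moreover, $\mathbb P(1<N\le h)=o(\beta)$.*
2. *$\mathbb P\big(t>0\text{ and }N(t,sy)\le h\text{ for some }s\in\{-1,1\}^m\big)\le C2^{m-L}\beta$.*
3. *$\mathbb P(N\le1)\le C\beta$, even if one or two of the $\zeta_{i,n}$ are replaced by arbitrary constants.*

*Proof.* Let $f$ be the density of $\sum_n\alpha_n\zeta_{0,n}+8^{-L}Z$, where $Z$ is an independent standard Gaussian variable. We first show that

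$$\|f-\varphi\|_\infty\le C/B,\tag{A.3}$$

also when up to two terms of the sum are deleted.

Let $\psi(\omega)=\mathbb E\cos(\omega\zeta_{0,1})$ and $\Psi(\omega)=\prod_n\psi(\alpha_n\omega)$. For $|\omega|\le1/2$, we have $0<\psi(\omega)\le e^{-c\omega^2}$ and $\log\psi(\omega)=-\frac12\omega^2\mathbb E\zeta_{0,1}^2+O(\omega^4)$. If $|\omega|\le\sqrt B/3$, then $|\alpha_n\omega|\le1/2$ for all $n$, and therefore

$$|\Psi(\omega)-e^{-\sigma^2\omega^2}|\le CB^{-1}(\omega^2+\omega^4)e^{-c\omega^2}.$$

If $\sqrt B/3\le|\omega|\le16^L$, the sequence $|\alpha_n\omega|$ starts above $2/5$, ends below $1/8$, and has ratio $e^{-1/B}$. At least $B$ of its terms lie in $[1/8,1/2]$, so $|\Psi(\omega)|\le e^{-cB}$. This range contributes at most $C16^Le^{-cB}$ to the Fourier inversion integral. For $|\omega|>16^L$, the integral of the smoothing factor $\exp(-64^{-L}\omega^2/2)$ is $o(1/B)$. This proves (A.3), and deleting two terms affects none of the estimates.

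Now put $t'=t+8^{-L}Z_0$ and $y_i'=y_i+2^{-L}Z_i$, with independent standard Gaussian $Z_i$. By (A.1), $\mathbb P(\max_i|Z_i|>L^2)=o(2^{-L}\beta)$. Outside this event,

$$|t'-t|\le2^{-L},\qquad|N(t',sy')-N(t,sy)|\le L^{-3}\quad\text{for all }s.\tag{A.4}$$

The density of $(t',y')$ at $(t,y)$ is $f(t)\prod_i4^{-L}f(4^{-L}y_i)$. If $N(t,sy)\le2$ for some $s$, then $4^{-L}|y_i|\le2^{2-L}$. By (A.3) and $m/B=4/L$, the density at such points is $(1+o(1))2^{-m}\beta\varphi(t)$. Moreover, for $|h'-1|\le2L^{-3}$, the slices of $\{N\le h'\}$ have volume $(1+o(1))2^m$.

Together with (A.4), these facts give (1). For (2), apply (2.3) with $h'=1+2L^{-3}$ when $t'\ge2^{1-L}$, and use the trivial bound $2^m(2h')^m$ when $-2^{-L}\le t'<2^{1-L}$. In (3), the constants only translate the densities, so (A.3) bounds the density of $(t',y')$ by $C2^{-m}\beta$ everywhere. ∎

### A.2. The hard seeds

Write component $a$ as $x_a=(z_a,w_a,v_a)$, with $z_a,w_a\in[-1,1]$ and $v_a\in[-1,1]^K$. Put $S(x)=K^{-1/2}\sum_aw_a$, so that $H=\{S>0\}$.

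*The tube.* Name the first $k$ components by the triples $(i,n,\pm)$, with $0\le i\le m$ and $1\le n\le M$. Setting $\zeta_{i,n}=z_{i,n,+}-z_{i,n,-}$ in (A.2) defines linear functions $t(x),y(x)$ and a convex function $N(x)$. We have $|t|\le3L^{3/2}$ and $\|\nabla t\|\le C$.

*Degenerate points.* Consider the $2(K^2+1)$ functions

$$\pm\Big(\frac1K\sum_az_a^2-\Big(\frac1K\sum_az_a\Big)^2-\sigma^2\Big),\qquad\pm\Big(\frac1K\langle v_a,v_{a'}\rangle-\sigma^2\mathbf 1_{a=a'}\Big).$$

Let $\Delta=L^{-1}\log\sum_f\exp(LM^2f)$, where $f$ ranges over this family. The function $\Delta$ is invariant, and

$$M^2\max_ff\le\Delta\le M^2\max_ff+\tfrac12.\tag{A.5}$$

Hoeffding's inequality gives

$$\gamma(\Delta>1)\le CK^2e^{-cK/M^4}\le e^{-L^{100}}.\tag{A.6}$$

Fix a smooth $\vartheta:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Let $\chi_j=\vartheta(\Delta-j)$ for $j=1,2$. Each $f$ satisfies $\|\nabla f\|\le CK^{-1/2}$ and $\|\nabla^2f\|\le C/K$ on $\mathbb X$. Hence

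$$\|\nabla\chi_j\|\le CL^{12}K^{-1/2},\qquad\|\nabla^2\chi_j\|\le CL^{25}K^{-1}.\tag{A.7}$$

*The random thinning.* Let $D_i=(v_{i,n,+}-v_{i,n,-})_{n\le M}\in\mathbb R^{MK}$. On $\{\Delta<4\}$, (A.5) gives $\|D_i\|^2=2\sigma^2KM(1+O(M^{-2}))$. On this set, put $e_i=D_i/\|D_i\|$ and

$$W(x)=\big\langle T,\ e_0^{\otimes q}\otimes\cdots\otimes e_m^{\otimes q}\big\rangle,$$

where the tensor $T$ has i.i.d. standard Gaussian entries. Each $W(x)$ is standard Gaussian, and

$$\mathbb E\,W(x)W(x')=\prod_{i=0}^m\langle e_i(x),e_i(x')\rangle^q.\tag{A.8}$$

High tensor powers are used here, as in [8], to produce nearly independent values.

Let $p=2^{L/2}/(K^k\beta)$, and define $u$ by $\mathbb P(Z\ge u)=p$ for a standard Gaussian $Z$. By (A.1) and the usual Gaussian tail estimates,

$$p\ge p\beta\ge e^{-L^9},\qquad2\le u\le L^5,\qquad\mathbb P(Z\ge u-1/u)\le Cp.\tag{A.9}$$

Set $\xi=\exp\{-A\chi_2(u-W)_+\}$, with $\xi=1$ on $\{\Delta\ge3\}$.

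*The potentials.* For $\lambda\ge1$, let $\kappa$ be the finite measure on pairs $(t,S)$ with density

$$\mathbf 1_{|t|\le1}\,\varphi(t)\,\mathcal N(S\,|\,0,\sigma^2)\,e^{-\lambda|S-t|}.$$

As $\lambda$ grows, $\kappa(t\le0,S>0)=O(\lambda^{-2})$, while $\kappa(t\le0)$ is of order $\lambda^{-1}$. Fix an absolute constant $\lambda$ for which their ratio is at most $1/25$. For $b\in\{0,1\}$, define

$$U=A(N-1)_++\lambda|S-t|+A(1-\chi_1)(t+\tfrac12)_+,$$

$$V^b=\tfrac12\|x\|^2+U-\log\xi+(1-b)A\chi_2t_+.$$

Let $F^b$ and $\pi^b$ correspond to $V^b$ through (2.1). Their only source of randomness is $T$.

The seed $b=1$ occupies both halves of the tube, and the seed $b=0$ essentially only the half $t\le0$. As a point becomes degenerate, $\chi_1$ first suppresses the half $t>0$. Only afterwards does $\chi_2$ switch off the thinning.

**Lemma A.2.** *With probability at least $1-e^{-K}$, both $V^0$ and $V^1$ are convex and $5^L$-Lipschitz on $\mathbb X$.*

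*Proof.* The tensor $T$ has order $r=q(m+1)\le10L^{18}$. Let $\|T\|$ be its norm as an $r$-linear form on $\mathbb R^{MK}$. The unit sphere has a $1/(2r)$-net with at most $(1+4r)^{MK}$ points, and $\|T\|$ is at most twice the maximum of $|T|$ over $r$-tuples from this net. A union bound gives $\|T\|\le L^{13}\sqrt K$ with probability at least $1-e^{-K}$. We work on this event.

On $\{\Delta<4\}$, the first and second derivatives of $e_i$ have norms at most $CK^{-1/2}$ and $C/K$. Consequently,

$$|W|\le L^{13}\sqrt K,\qquad\|\nabla W\|\le CL^{31},\qquad\|\nabla^2W\|\le CL^{49}K^{-1/2}.$$

Let $\psi$ be any of the three smooth functions $(1-\chi_1)(t+\frac12)$, $\chi_2(u-W)$ and $(1-b)\chi_2t$. By (A.7),

$$A\|\nabla^2\psi\|\le CL^{64}K^{-1/2}\le1/3.$$

Thus $\frac16\|x\|^2+A\psi_+$ is the maximum of two convex functions. The potential $V^b$ is the sum of these three terms and of the convex function $A(N-1)_++\lambda|S-t|$. Its Lipschitz constant is at most $C(K+L^{46}+A4^L)\le5^L$. ∎

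### A.3. The target at a fixed point

Let $\mathcal V=\{N\le h,\ t\le0\}$, a set on which $V^0=V^1$. Define

$$G(x)=\frac1{K!}\sum_{P\in\mathcal P}\big(\mathbf 1_{\mathcal V}\,e^{-V^1}\big)(Px),\qquad\bar G=\mathbb EG.$$

Then $G\le F^0\le F^1$. Put $F_\star=\bar G$ on $\{\Delta<3\}$, and $F_\star=F^0=F^1$ on $\{\Delta\ge3\}$. The function $F_\star$ is invariant and depends on neither $T$ nor $b$. Let

$$\mathcal E^b=\{x:\ |\log F^b(x)-\log F_\star(x)|>\varepsilon\}.$$

**Lemma A.3.** *For every $x\in\mathbb X$ and $b\in\{0,1\}$,*

$$\operatorname{Var}G(x)\le C2^{-L/2}\bar G(x)^2,\qquad\mathbb P(x\in\mathcal E^b)\le C2^{-L/4}.$$

*Proof.* Both claims are trivial if $\Delta(x)\ge3$, so assume that $\Delta(x)<3$.

A *selection* is an injective map $g$ from the $k$ triples $(i,n,\pm)$ to $\{1,\dots,K\}$. Since $\|x\|$, $S$ and $\Delta$ are invariant, $V^b(Px)$ depends on $P$ only through the selection of components moved to the first $k$ positions. Each selection comes from equally many permutations. We write $t_g,N_g,U_g,W_g,\xi_g$ for the corresponding values.

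Put $\theta_g=e^{\lambda|S(x)|-U_g}$. Up to a common deterministic factor,

$$F^1(x)=\sum_g\theta_g\xi_g,\qquad G(x)=Y:=\sum_{g\text{ visible}}\theta_g\xi_g.$$

Here $g$ is *visible* if $N_g\le h$ and $t_g\le0$. Call $g$ *hidden* if $N_g\le h$ and $t_g>0$. In both cases $\theta_g\le e^{2\lambda}$.

*Step 1: there are many visible selections.* Draw $g$ uniformly among all $K^k$ maps, injective or not. The variables $z_{g(i,n,+)}-z_{g(i,n,-)}$ are then i.i.d., and their distribution is admissible by (A.5).

A coincidence between two given values of $g$ has probability $1/K$ and involves at most two of these variables. Conditioning on the indices that define them and applying Lemma A.1(3), we get

$$\mathbb P(N_g\le1,\ g\text{ not injective})\le Ck^2\beta/K=o(\beta).$$

By Lemma A.1(1), at least $cK^k\beta$ selections therefore satisfy $N_g\le1$ and $t_g\le-1/2$. Each of them has $\theta_g\ge e^{-\lambda}$, so

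$$\Theta:=\sum_{g\text{ visible}}\theta_g\ge c2^{L/2}/p.\tag{A.10}$$

The $\xi_g$ take values in $[0,1]$ and have a common mean $p_x\ge p$. In particular, $\mathbb EY=p_x\Theta\ge c2^{L/2}$.

*Step 2: the visible sum is concentrated.* To *reverse row $i$* of a selection is to exchange $g(i,n,+)$ and $g(i,n,-)$ for all $n$ at once. This changes the sign of $e_i$. It also changes the sign of $y_i$ if $i\ge1$, and of $t$ if $i=0$. Since $q$ is even, it leaves $W_g$ unchanged.

For two selections $g,g'$, (A.5) gives

$$\langle e_{i,g},e_{i,g'}\rangle=\frac1M\sum_n\iota_n+O(M^{-2}),\qquad\iota_n\in\{0,\pm\tfrac12,\pm1\}.$$

Here $\iota_n=1$ exactly when the two ordered pairs at position $(i,n)$ agree, and $\iota_n=-1$ exactly when they are reversed. If $g'$ is not obtained from $g$ by reversing rows, some $i$ therefore has $|\langle e_{i,g},e_{i,g'}\rangle|\le1-1/(4M)$. By (A.8) and Gebelein's inequality,

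$$|\operatorname{Cov}(\xi_g,\xi_{g'})|\le p_xe^{-L^{10}/2}.$$

A visible selection has $y_i>0$ for all $i\ge1$. Hence, among the selections obtained from it by reversing rows, at most two are visible, one for each orientation of row 0. Using (A.9) and (A.10), we obtain

$$\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le\frac{2e^{2\lambda}}{p\Theta}+\frac{e^{-L^{10}/2}}p\le C2^{-L/2}.$$

This is the first claim.

*Step 3: the other selections are negligible.* Those with $N_g>h$ contribute at most $K^k\exp(-L^{12}+3\lambda L^{3/2})\le1$.

If $\Delta(x)\ge2$, then $\chi_1=0$, and the hidden selections contribute at most $K^ke^{2\lambda-A/2}\le1$.

If $\Delta(x)<2$, then $\chi_2=1$. Group the selections into classes under reversals of rows $1,\dots,m$. Each class has $2^m$ elements and a single value of $W$. If a class contains a hidden selection, all its elements belong to the event in Lemma A.1(2). The number of such classes is thus at most

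$$C2^{-L}K^k\beta=C2^{-L/2}/p.$$

By (A.9), with probability at least $1-C2^{-L/2}$, all these classes have $W<u-1/u$. The hidden selections then contribute at most $K^ke^{2\lambda-A/u}\le1$.

Finally, Chebyshev's inequality gives $|Y/\mathbb EY-1|\le\varepsilon/3$ outside an event of probability $C2^{-L/2}\varepsilon^{-2}=C2^{-L/4}$. The other selections add at most $2=o(\varepsilon\,\mathbb EY)$. Since $G\le F^b\le F^1$, the second claim follows. ∎

### A.4. The masses of the two halves

**Lemma A.4.** *There are deterministic $\mu$ and $\Sigma$ such that, with probability $1-o(1)$:*

1. *$\pi^0(H)\le1/20$ and $\pi^1(H)=1/2+o(1)$;*
2. *$\int G=(1/2+o(1))\int F^1$ and $\int F_\star\le(1/2+o(1))\int F^1$;*
3. *the mean and covariance of the seed $b=1$ are within $e^{-L^{10}}$ of $\mu$ and $\Sigma$, entry by entry.*

*Proof.* For a deterministic Borel function $f:\mathbb X\to[-1,1]$, let $I(f)=\int fe^{-U}\xi\,d\gamma$.

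Let $X,X'$ be independent with law $\gamma$. The inner product $\langle D_0(X),D_0(X')\rangle$ is a sum of $KM$ independent, centered, bounded terms. By Hoeffding's inequality and (A.6), except with probability $3e^{-L^{100}}$, both points have $\Delta\le1$ and $|\langle e_0(X),e_0(X')\rangle|\le1/2$. Hence (A.8) and Gebelein's inequality give

$$\operatorname{Var}I(f)\le2^{-q}+3e^{-L^{100}}\le e^{-L^{16}}.$$

With probability $1-o(1)$, it follows that

$$|I(f)-\mathbb EI(f)|\le e^{-L^{15}}\tag{A.11}$$

simultaneously for the $O(d^2)$ functions used below.

Let $\bar p=\mathbb Ee^{-A(u-Z)_+}$, so that $\bar p\beta\ge e^{-L^9}$. On $\{\Delta\le1\}$ we have $\chi_1=\chi_2=1$. By (A.6),

$$\frac{\mathbb EI(f)}{\bar p\beta}=\frac1\beta\int f\,e^{-A(N-1)_+-\lambda|S-t|}\,d\gamma+o(1).\tag{A.12}$$

Under $\gamma$, the $\zeta_{i,n}$ are i.i.d. and admissible. The variable $S$ is independent of them and converges in law to $\mathcal N(0,\sigma^2)$. The region $N>h$ contributes at most $e^{-L^{12}}/\beta=o(1)$. By Lemma A.1(1), the image under $(t,S)$ of the measure on the right of (A.12) converges weakly to $\kappa$.

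The measure $\kappa$ has a density and is invariant under $(t,S)\mapsto(-t,-S)$. Therefore

$$\pi^1(H)=\frac{I(\mathbf 1_H)}{I(1)}=\frac12+o(1),\qquad\frac{\int G}{\int F^1}=\frac{I(\mathbf 1_{\mathcal V})}{I(1)}=\frac12+o(1).$$

Similarly,

$$\frac{\int F_\star}{\int F^1}\le\frac{\mathbb EI(\mathbf 1_{\mathcal V})+\gamma(\Delta\ge3)}{I(1)}=\frac12+o(1).$$

For $b=0$, insert the factor $e^{-A\chi_2t_+}$. On $\{\Delta\le1\}$, it lies between $\mathbf 1_{t\le0}$ and $\mathbf 1_{t\le\delta}+e^{-A\delta}$, for any fixed $\delta>0$. Hence

$$\pi^0(H)=\frac{\kappa(t\le0,S>0)}{\kappa(t\le0)}+o(1)\le\frac1{20}.$$

For (3), let $\mu,\Sigma$ be the mean and covariance of the probability measure $f\mapsto\mathbb EI(f)/\mathbb EI(1)$. Apply (A.11) to the monomials of degree at most two, and use $\mathbb EI(1)\ge ce^{-L^9}$. ∎

### A.5. Proof of Theorems 3.1 and 3.2

As is usual in lower bounds for inexact oracles, the black box returns a fixed reference value whenever the tolerance allows it. Set

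$$\ell^b=\begin{cases}\log F_\star&\text{outside }\mathcal E^b,\\ \log F^b&\text{on }\mathcal E^b,\end{cases}\qquad\rho=\frac G{\int G},\qquad\rho_\star=\frac{\bar G}{\int\bar G}.$$

Call $T$ *good* if the conclusions of Lemmas A.2 and A.4 hold, an event of probability $1-o(1)$. For good $T$, the inequalities $G\le F^b\le F^1$ and Lemma A.4(2) give $\rho\le3\pi^b$. Thus $(V^b,\ell^b,\rho)$ is a $(\Lambda,\varepsilon)$-instance. By Lemma A.3,

$$\mathbb E\|\rho-\rho_\star\|_1\le\frac{2\,\mathbb E\|G-\bar G\|_1}{\int\bar G}\le C2^{-L/4}.$$

Consider a *reference run* of the algorithm, in which evaluations return $\log F_\star$ and draws come from $\rho_\star$. Couple it with the run on $(\ell^b,\rho)$ by using the same internal randomness and, given $T$, maximal couplings of the successive draws.

The reference run is independent of $T$. By Lemma A.3, each point it queries lies in $\mathcal E^b$ with probability at most $C2^{-L/4}$. The two runs agree until such a point is queried or a coupling fails. Consequently,

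$$\mathbb P(\text{the two outputs differ})\le C2^{L/8}2^{-L/4}=o(1).\tag{A.13}$$

*Theorem 3.1.* Let $\hat p_\star$ be the reference output. Take $b=1$ if $\mathbb P(\hat p_\star\le0.27)\ge1/2$, and $b=0$ otherwise. By Lemma A.4(1) and (A.13),

$$\mathbb P\big(T\text{ is good and }|\hat p-\pi^b(H)|>1/5\big)\ge1/2-o(1).$$

Some good value of $T$ therefore gives the required instance.

*Theorem 3.2.* Take $b=1$. For good $T$, Lemma A.4(3) gives the first assertion, and Lemma A.4(2) gives

$$\pi^1(\mathbb X\setminus\mathcal E^1)\le e^\varepsilon\,\frac{\int F_\star}{\int F^1}\le\frac12+o(1).$$

The reference output is independent of $T$, so it lies in $\mathcal E^1$ with probability $o(1)$ by Lemma A.3. By (A.13), so does the actual output $X$. Hence some good $T$ satisfies

$$\pi^1(\mathcal E^1)-\mathbb P(X\in\mathcal E^1\mid T)\ge1/2-o(1).\qquad∎$$

*Remark.* Suppose that evaluations return $\log F^b$ plus Gaussian noise of standard deviation $2^{-L/16}$. Add noise with the same law to $\log F_\star$ in the reference run. Outside $\mathcal E^b$, the two answers can be coupled except with probability $\varepsilon2^{L/16}=2^{-L/16}$. Thus the outputs still agree with probability $1-o(1)$ for $2^{L/20}$ queries.

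### A.6. Proof of Corollary 3.3

We encode each component by scalars, with enough redundancy that the components can be reassembled after any permutation. Sorted projections are used in a similar way in [2].

Take $L=\lfloor K^{1/150}\rfloor$, $n=K+2$ and $J=K^2n$. Choose a $J\times n$ matrix $R$ whose first $n$ rows form the identity, whose rows have $\ell^1$ norm at most 1, and in which any $n$ rows are linearly independent. For a small $\delta\in(0,1)$, define

$$\tilde x_{a,j}=5j+(Rx_a)_j+\delta\eta_{a,j},\qquad1\le a\le K,\ 1\le j\le J,$$

where $\eta_{a,j}=0$ for $j\le n$ and $\eta_{a,j}\in[-1,1]$ otherwise. The map $(x,\eta)\mapsto\tilde x$ is an affine bijection from a cube onto a parallelepiped $\mathbb X'$ of dimension $d=KJ$. Given an instance of Theorem 3.1, put $\tilde V(\tilde x)=V(x)$ on $\mathbb X'$. This function is convex, with oscillation at most $2\sqrt{Kn}\,5^L\le e^d$.

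Suppose that $\tilde x$ and a permutation $P\tilde x$ both lie in $\mathbb X'$, and that they encode $x$ and $x'$. The offsets $5j$ force $P$ to preserve each column $j$. Each column thus provides a matching of the components of $x'$ with those of $x$, in which matched pairs satisfy $|(R(x'_a-x_{a'}))_j|\le2\delta$.

There is a constant $C_R$, depending only on $R$, such that a pair with $\|x'_a-x_{a'}\|>C_R\delta$ is matched in at most $n-1$ columns. Since $K^2(n-1)<J$, some column matches no such pair. Hence $x'$ is within $\sqrt KC_R\delta$ of a permutation of the components of $x$. As $\log F$ is invariant and $\Lambda$-Lipschitz, a small enough $\delta$ ensures $|\log F(x')-\log F(x)|\le\varepsilon$.

Let $\mathcal Q(\tilde x)=\{P:P\tilde x\in\mathbb X'\}$. This set does not depend on the instance, and it is stable under composition on the left with permutations of the index $a$. Averaging over the latter shows that the symmetrization of $e^{-\tilde V}\mathbf 1_{\mathbb X'}$ at $\tilde x\in\mathbb X'$ is within a factor $e^{\pm\varepsilon}$ of

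$$\frac{|\mathcal Q(\tilde x)|}{d!}\,F(x).$$

To answer a query at any point, replace it by the lexicographically first element of its orbit in $\mathbb X'$, or return $-\infty$ if there is none. One evaluation of $\ell$ then simulates an invariant black box of error $2\varepsilon$. A warm draw is simulated by drawing $x\sim\rho$, a uniform $\eta$ and a uniform permutation.

Finally, let $H'$ be the event that the coordinates lying in $[8,12]$ have a sum greater than $10K$. It is invariant, and its probability under the new target is $\pi(H)$. Theorem 3.1 now applies, since $2^{L/8}\ge2\exp(d^{1/700})$ for large $K$. ∎

### A.7. Proof of Proposition 3.4

Let $\delta=1/(10\Lambda\sqrt d)$. From $x$, propose $x+\delta Z$ with $Z$ standard Gaussian, and reflect each coordinate back into $[-1,1]$. This proposal has a symmetric density, commutes with $\mathcal P$, and moves by at most $\delta\|Z\|$.

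Consider first the Metropolis chain for $\nu$. It rejects with probability at most $1/10$. Its transition laws from two points at distance at most $\delta$ are therefore within $3/5$ in total variation. The isoperimetric inequality of [16] states that, for any measurable partition $E_1,E_2,E_3$ of $\mathbb X$,

$$\nu(E_3)\ge\frac{2\operatorname{dist}(E_1,E_2)}{\operatorname{diam}\mathbb X}\min\{\nu(E_1),\nu(E_2)\}.$$

Given a set $E$, take for $E_1$ and $E_2$ the points of $E$ and of its complement that cross to the other side with probability less than $1/5$. These two sets are at distance at least $\delta$, so the conductance is at least $c\delta/\sqrt d$. By Cheeger's inequality, the spectral gap is at least $c/(d\Lambda)^2$.

Next, observe that

$$\min\{\pi(x),\pi(y)\}\ge\frac1{|\mathcal P|}\sum_P\min\{\nu(Px),\nu(Py)\}.$$

On invariant functions, the Dirichlet form of the chain for $\pi$ thus dominates that of the chain for $\nu$, while the variances agree. Replacing $\pi$ by $\tilde\pi\propto e^\ell$ changes the gap by a factor of at most $e^{4\varepsilon}$.

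Run the lazy chain for $\tilde\pi$ from the uniform distribution. The initial density relative to $\tilde\pi$ is invariant and bounded by $\exp(2\Lambda\sqrt d+2\varepsilon)$. The chain is therefore within $\eta$ of $\tilde\pi$ after the stated number of steps, and $\tilde\pi$ is within $2\varepsilon$ of $\pi$. ∎
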